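# Minimax Portfolio Selection in a Large Market with Strong and Weak Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Yuan (2016) showed that investing in the leading principal components of $N$ asset returns, estimated from $T$ periods, recovers the maximal squared Sharpe ratio up to $O_p(T^{-1/2}+N^{-1/2})$ when a fixed number of strong factors price the assets. We determine the best possible rate when the $K$ factors may be numerous, weak and of unequal strength, and pricing may be inexact. We assume bounded premia and pricing errors and a well-conditioned idiosyncratic covariance. For conditionally sub-Gaussian returns with a constant mean and weakly dependent volatility, we prove a finite-sample bound for a split-sample subspace rule that is told neither the number of factors nor their strengths. A lower bound for normal returns matches it up to a constant, provided that $2\le K\le\min(T,N/2)$ and the premium vector is bounded away from zero. Under exact pricing and $K/T\to0$, the critical eigenvalue for a priced factor is of order $\sqrt{N/T}$. The principal component rule can fail below $N/T$, whatever the number of components. With strong factors and exact pricing, we also sharpen the rate of that rule to $O_p(T^{-1}+N^{-1})$.

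Keywords: Approximate factor model, mean-variance analysis, minimax rate, sample splitting, Sharpe ratio, weak factors. (*JEL* G11)

## 1 Introduction

The portfolio theory of Markowitz (1952) takes the mean and covariance of returns as given. An investor has to estimate them, and with many assets the resulting errors can cancel the gains from optimization (Kan and Zhou, 2007; DeMiguel, Garlappi and Uppal, 2009). Guarantees in a large market therefore rest on some structure. One line of work assumes sparsity of the optimal weights or of a precision matrix. See, e.g., Ao, Li and Zheng (2019) and Caner, Medeiros and Vasconcelos (2023).

Chen and Yuan (2016) use factor pricing instead. Their subspace rule carries out mean-variance analysis among the leading sample eigenportfolios. With a fixed number of factors, all having eigenvalues of order $N$, they bound its loss of squared Sharpe ratio by $O_p(T^{-1/2}+N^{-1/2})$.

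Much has since been learned about weaker factors. Bai and Ng (2023) study principal components with weaker loadings, and Liao, Tong, Wang and Xiu (2026) allow their number to be overestimated. Giglio, Xiu and Zhang (2025) show that principal component estimates of risk premia can be biased unless the factor eigenvalues dominate $N/T$, and propose screening the assets as a remedy. Lu, Yang and Zhang (2024) find the limiting Sharpe ratio of the pseudoinverse portfolio when $N$ and $T$ are proportional. Da, Nagel and Xiu (2024) quantify how far estimation error limits the profit from pricing errors. These findings raise the question of how much Sharpe ratio *any* rule must lose in a latent factor market.

We answer this question up to a constant factor. Let factor $k$ have eigenvalue $\lambda_k\ge1$ and standardized premium $\mu_k$, and let the pricing errors have norm at most $a$. The answer is

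$$R(\Lambda,\mu,a)=\frac KT+\min\left\{\frac NT,\ \ a^2+\sum_{k=1}^K\frac{\mu_k^2}{\lambda_k}+\sum_{k=1}^K\frac{\mu_k^2}{1+T\lambda_k^2/N}\right\}.\tag{1}$$

Both our bounds assume that $\|\mu\|$ and $a$ are bounded and that the idiosyncratic covariance is well conditioned. The upper bound holds for conditionally sub-Gaussian returns with a constant mean and weakly dependent volatility. A single rule attains it, with no logarithmic loss and no condition on eigengaps or on $\lambda_1/\lambda_K$. The lower bound holds for normal returns at each given $(\lambda_k)$ and $a$, and in a small neighborhood of each given $\mu$. It requires $2\le K\le\min(T,N/2)$ and $\|\mu\|$ bounded away from zero.

The closest result we know concerns classification. Bing and Wegkamp (2023) obtain the rate $K/T+1/\lambda+N/(T\lambda^2)$, in our notation, for discriminant analysis in a latent factor model. They attain it up to logarithms by principal components with sample splitting, and the form of (1) for equal strengths is theirs. Their lower bound takes all eigenvalues of a common order $\lambda$ and requires $N/(T\lambda)$ to be small, so that the last term is dominated by the second. The second term, in turn, comes from a benchmark that observes the factors. Our bounds match in the range where the last term dominates, and down to the point where efficiency becomes impossible. They also treat each factor separately, include pricing errors, and use the best portfolio of traded assets as the benchmark. See Bing, Bunea, Strimas-Mackey and Wegkamp (2021) for related upper bounds in regression.

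Our rule combines known devices. The cross product of two subsamples is the cross-data matrix of Yata and Aoshima (2010); see also Hung, Yeh and Huang (2024) and Nakayama (2026). Anatolyev and Mikusheva (2022) split the sample to handle weak factors in asset pricing. Cai and Zhang (2018) show that the singular vectors on the short side of a matrix can be estimable when those on the long side are not. We use the regression form of the mean-variance problem due to Britten-Jones (1999), and a dimension penalty in the manner of Birgé and Massart (2001). The main new steps are a gap-free bound on the Sharpe ratio available in the estimated subspace and the matching lower bound.

Section 2 shows where the principal component rule fails and constructs the new rule. Section 3 states the upper and lower bounds. Section 4 returns to strong factors, and Section 5 concludes. Proofs are in the appendices.

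## 2 Split-Sample Subspace Mean-Variance Analysis

Let the excess returns $r_1,\ldots,r_T\in\mathbb R^N$ follow the model $r_t=E+Bf_t+\varepsilon_t$, where the $K\ge1$ latent factors $f_t$ and the idiosyncratic risks $\varepsilon_t$ are centered and uncorrelated with each other. After standardizing and rotating the factors, the mean and covariance of $r_t$ satisfy

$$E=B\mu+\alpha,\qquad \Sigma=BB^\top+\Sigma_\varepsilon,\qquad B^\top B=\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_K),\tag{2}$$

with $\lambda_1\ge\cdots\ge\lambda_K>0$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_S^2=x^\top Sx$, and $\preceq$ for the positive semidefinite order.

A portfolio $w$ has Sharpe ratio $s(w)=w^\top E/\|w\|_\Sigma$, with $s(0)=0$. The largest value is $s_*=(E^\top\Sigma^{-1}E)^{1/2}$. We measure performance by

$$\ell(w)=s_*^2-\max\{s(w),0\}^2.$$

This loss is at least $s_*^2-s^2(w)$, and it gives no credit to a portfolio with the wrong sign.

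Let $\widehat E$ and $\widehat\Sigma$ be the sample moments, and let $(\widehat\theta_k,\widehat\eta_k)$ be the eigenpairs of $\widehat\Sigma$ in decreasing order. Up to scale, the rule of Chen and Yuan is

$$\widehat w_d=\sum_{k=1}^d\widehat\theta_k^{-1}\widehat\eta_k\widehat\eta_k^\top\widehat E .$$

It can forfeit the entire premium of a weak factor, even if $d$ is chosen with hindsight.

**Theorem 1.** *Let the returns be independent and normal, with $K=2$, $\Sigma_\varepsilon=I$, $\alpha=0$, $\lambda_1=N$, and $\mu_1,\mu_2$ fixed and nonzero. If $T\to\infty$, $T\lambda_2/N\to0$ and $T\lambda_2^2/N\to\infty$, then*

$$\min_{1\le d\le T-1}\ell(\widehat w_d)\ge\mu_2^2+o_p(1).$$

An example is $N=T^2$ and $\lambda_2=T^{3/4}$. Noise adds about $N/T$ to the nonzero sample eigenvalues, which drives the exposure to the weak factor to zero. The same mechanism appears in Giglio, Xiu and Zhang (2025) and, for regression, in Zhao (2026).

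To avoid it, we choose the subspace and the weights from different data. Let $T\ge3$ and $n=\lfloor T/3\rfloor$. Let $X_1,X_2,X_3$ be the $N\times n$ matrices of uncentered returns in three consecutive blocks of $n$ periods. Let $u_1,\ldots,u_n$ be orthonormal left singular vectors of $X_1^\top X_2$, in decreasing order of the singular values. For $0\le d\le\min(n,N)$, put

$$\widehat{\mathcal P}_d=\mathrm{span}(X_1u_1,\ldots,X_1u_d)\quad\text{if }d<N,\qquad \widehat{\mathcal P}_N=\mathbb R^N .$$

On the third block, let $\widetilde w_d$ minimize

$$\widehat L(w)=n^{-1}\|\mathbf 1-X_3^\top w\|^2$$

over $\widehat{\mathcal P}_d$. When the sample covariance of that block is nonsingular on $\widehat{\mathcal P}_d$, this is a positive multiple of the estimated subspace mean-variance portfolio (Britten-Jones, 1999). Our rule is $\widetilde w=\widetilde w_{\widehat d}$, where

$$\widehat d=\mathop{\arg\min}_{0\le d\le\min(n,N)}\left\{\widehat L(\widetilde w_d)+\phi\,d/n\right\}\tag{3}$$

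and $\phi$ is a constant. All ties are resolved by a fixed measurable convention.

Following Chen and Yuan, we call the smallest loss within a subspace its systematic error. It obeys a deterministic bound. Write $B=Q\Lambda^{1/2}$ with $Q^\top Q=I$, and set

$$Y_j=Q^\top X_j,\qquad W_j=(I-QQ^\top)X_j .$$

**Proposition 1.** *Suppose that $\lambda_K\ge1$ and $\kappa^{-1}I\preceq\Sigma_\varepsilon\preceq\kappa I$. Let $\nu,\omega>0$ satisfy*

$$Y_jY_j^\top\succeq\nu\Lambda\quad(j=1,2),\qquad \omega\ge\max\left\{\|W_1\|^2,\ 8\|W_1^\top W_2\|^2/\nu\right\}.$$

*Then, for $K\le d\le\min(n,N)$,*

$$\min_{w\in\widehat{\mathcal P}_d}\ell(w)\le12\kappa\left\{\|\alpha\|^2+\sum_{k=1}^K\frac{\mu_k^2}{\lambda_k}+\sum_{k=1}^K\frac{\mu_k^2}{1+\nu\lambda_k^2/\omega}\right\}.$$

The proposition does not require $\widehat{\mathcal P}_d$ to be close to the column space of $B$. The subspace only has to contain one portfolio with small weights and nearly the right factor exposures.

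## 3 Econometric Properties

We use the following conditions, in which $\kappa\ge2$ is a constant.

**Assumption A** (Market) In (2), $\lambda_K\ge1$, $\kappa^{-1}I\preceq\Sigma_\varepsilon\preceq\kappa I$, $\|\mu\|\le\kappa$ and $\|\alpha\|\le\kappa$.

**Assumption B** (Tails) The returns are adapted to a filtration $(\mathcal F_t)$, and almost surely, for all $x\in\mathbb R^N$,

$$\mathbb E\left[\exp\{x^\top(r_t-E)\}\mid\mathcal F_{t-1}\right]\le\exp(\kappa\|x\|_\Sigma^2/2).$$

**Assumption C** (Volatility) The matrices $\Sigma_t=\mathrm{Var}(r_t\mid\mathcal F_{t-1})$ satisfy $\Sigma_t\succeq\Sigma/\kappa$. For every set $\mathcal T$ of consecutive dates,

$$\mathbb E\Big\|\Sigma^{-1/2}\sum_{t\in\mathcal T}(\Sigma_t-\Sigma)\Sigma^{-1}E\Big\|^2\le\kappa|\mathcal T|.$$

A factor with eigenvalue below one can be absorbed into $\Sigma_\varepsilon$ and $\alpha$ by enlarging $\kappa$. Assumptions B and C hold for independent normal returns. For large enough $\kappa$, they also hold for conditionally normal returns with mean $E$ and $\Sigma_t=v_t\Sigma$, where $v_t$ has mean one, is bounded away from zero and infinity, and has absolutely summable autocovariances. No sparsity or independence across assets is assumed.

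Our main result is the following.

**Theorem 2.** *Under Assumptions A–C there are constants $\phi_0$ and $C$, depending only on $\kappa$, such that for all $N$, all $T\ge3$ and all $\phi\ge\phi_0$,*

$$\mathbb E\,\ell(\widetilde w)\le C\phi\,R(\Lambda,\mu,\|\alpha\|).$$

In the market of Theorem 1 this bound tends to zero. Thus $\widetilde w$ is asymptotically efficient there, while no $\widehat w_d$ is.

Every term in (1) is necessary. Let $\mathcal G(\Lambda,\mu^0,a)$ be the class of markets with independent normal returns that satisfy (2) with the given $\Lambda$ and with

$$\tfrac12I\preceq\Sigma_\varepsilon\preceq2I,\qquad\|\alpha\|\le a,\qquad\|\mu-\mu^0\|^2\le K/T .$$

**Theorem 3.** *Suppose that $2\le K\le\min(T,N/2)$, $\lambda_K\ge1$, $\kappa^{-1}\le\|\mu^0\|\le\kappa$ and $0\le a\le\kappa$. There is $c>0$, depending only on $\kappa$, such that*

$$\inf_{\widehat w}\ \sup_{\mathcal G(\Lambda,\mu^0,a)}\mathbb E\{s_*^2-s^2(\widehat w)\}\ge c\,R(\Lambda,\mu^0,a).$$

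*The infimum is over all rules based on $r_1,\ldots,r_T$, including those that know $\Lambda$, $\mu^0$ and $a$.*

Each market in this class satisfies Assumptions A–C with $\kappa+1$ in place of $\kappa$. The inequality $\mu_k^2\le2(\mu_k^0)^2+2(\mu_k-\mu_k^0)^2$ gives $R(\Lambda,\mu,\|\alpha\|)\le5R(\Lambda,\mu^0,a)$. Hence, for a fixed and large enough $\phi$, the rule $\widetilde w$ is minimax up to a constant over all these classes at once.

The terms of (1) have separate sources. The term $K/T$ is the cost of learning the premia, and $a^2$ is the cost of ignoring the pricing errors. The first sum arises because $\Sigma$ does not determine the loading space exactly, and the second is the cost of learning the loadings. The cap $N/T$ is the cost of dispensing with the factor model.

For illustration, take exact pricing, $N\ge T$, and equal eigenvalues $\lambda$. Under the conditions of Theorem 3, the minimax loss has the following order.

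| Factor strength | Minimax loss |
|---|---|
| $\lambda\ge N/T$ | $K/T+1/\lambda$ |
| $\sqrt{N/T}\le\lambda\le N/T$ | $K/T+N/(T\lambda^2)$ |
| $1\le\lambda\le\sqrt{N/T}$ | $1$ |

The two theorems also settle when asymptotic efficiency is possible.

**Corollary 4.** *Consider a sequence of classes satisfying the conditions of Theorem 3 with $\kappa$ fixed. Some sequence of rules has $\sup_{\mathcal G}\mathbb E\,\ell\to0$ if and only if*

$$\frac KT+\min\left\{a^2,\frac NT\right\}+\sum_{k=1}^K\frac{(\mu_k^0)^2}{1+T\lambda_k^2/N}\to0.\tag{4}$$

*In that case $\widetilde w$, with $\phi$ fixed and large enough, is such a rule.*

Suppose in particular that $a=0$, $K/T\to0$, and $|\mu_K^0|$ is bounded away from zero. Then efficiency is attainable exactly when $\lambda_K/\sqrt{N/T}\to\infty$. For a fixed number of factors with eigenvalues at least $\sqrt N$, any growing estimation window suffices, however large the market.

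## 4 The Strong-Factor Case

The light tails in Assumption B go beyond the fourth moments used by Chen and Yuan. Their rate can also be improved for their own rule and under their own moment conditions. The variance bounds below are the form of weak dependence that their proof uses.

**Assumption D** (Strong factors) $K$ is fixed. The quantities $\lambda_1/N$, $\lambda_K/N$ and $\|\mu\|$ are bounded away from zero and infinity. The time averages of the $f_{kt}$, the $\varepsilon_{jt}$, and all their squares and pairwise products have variances that are $O(1/T)$, uniformly in the indices.

**Theorem 5.** *Under Assumptions A and D, as $N,T\to\infty$,*

$$s_*^2-s^2(\widehat w_K)=\alpha^\top\Sigma^{-1}\alpha+O_p\left(\frac1T+\frac1N+\frac{\|\alpha\|}{\sqrt N}\right).$$

With exact pricing, the loss is $O_p(T^{-1}+N^{-1})$, the square of the original rate. This has the order of (1) whenever $T=O(N^2)$. The conclusion is unchanged if $K$ is replaced by an estimator that equals $K$ with probability tending to one.

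Theorem 5 also shows that pricing errors cannot be left out. Theorem 2 of Chen and Yuan is stated under the asymptotic APT, which only bounds $\|\alpha\|$, but its proof takes $E=B\mu$. If $\Sigma_\varepsilon=I$ and $\alpha$ is a unit vector orthogonal to the columns of $B$, the loss converges to one. Their rate holds precisely when $\alpha^\top\Sigma^{-1}\alpha=O(T^{-1/2}+N^{-1/2})$.

## 5 Conclusions and Discussions

Under the conditions of Section 3, subspace mean-variance analysis attains the best possible rate once the subspace and the weights are estimated from separate data. It remains efficient for factors well below the level $N/T$ at which the plug-in rule can fail.

Several limits should be kept in mind. We have not optimized the constants, the penalty must be large relative to $\kappa$, and we report no empirical evaluation. The sharp bound for weak factors assumes light tails and a constant conditional mean. The lower bound excludes $K=1$. It is also a worst case over the loadings and the idiosyncratic covariance, so further structure, such as sparsity or observed characteristics, may permit a smaller loss.

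## Appendix A – Proof of Theorem 1

The hypotheses imply $\lambda_2\to\infty$ and $T/N\to0$. Hence $s_*^2=\sum_k\mu_k^2\lambda_k/(1+\lambda_k)\to\mu_1^2+\mu_2^2$.

We may take $f_t$ and $\varepsilon_t$ to be independent normal vectors. Put $m=T-1$. After an orthogonal transformation in time, $m\widehat\Sigma=XX^\top$, where $X$ has $m$ independent $N(0,\Sigma)$ columns and is independent of the averages $\bar f$ and $\bar\varepsilon$. Let $b_1,b_2$ be the columns of $B$, and let $y_k=X^\top b_k/\|b_k\|$. Then

$$X^\top X=y_1y_1^\top+y_2y_2^\top+W^\top W,$$

where $W$ is an $(N-2)\times m$ standard normal matrix. We have $\|y_1\|^2/(mN)\to_p1$ and $\|y_2\|^2=o_p(N)$. Also $\|W^\top W-NI\|=O_p(\sqrt{Nm})$ (Vershynin, 2018, Theorem 4.6.1). Therefore

$$X^\top X=y_1y_1^\top+NI+\Delta,\qquad\|\Delta\|=o_p(N).$$

Let $(\sigma_k^2,v_k)$ be the eigenpairs of $X^\top X$ in decreasing order. By Weyl's inequality, $\sigma_1^2/(mN)\to_p1$ and $|\sigma_k^2-N|\le\|\Delta\|$ for $k\ge2$. Let $\Pi$ project onto the span of $v_2,\ldots,v_m$. From $\Pi y_1y_1^\top=\Pi(X^\top X-NI)-\Pi\Delta$ we get

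$$\|\Pi y_1\|^2\le4\|\Delta\|^2/\|y_1\|^2=o_p(N/m).$$

Since $\widehat\theta_k=\sigma_k^2/m$ and $\widehat\eta_k=Xv_k/\sigma_k$,

$$(b_1^\top\widehat\eta_k)^2/\widehat\theta_k=Nm\,(y_1^\top v_k)^2/\sigma_k^4 .$$

The term $k=1$ tends to one in probability, and the other terms sum to $o_p(1)$.

Write $S_d=\sum_{k\le d}\widehat\theta_k^{-1}\widehat\eta_k\widehat\eta_k^\top$. Uniformly in $1\le d\le m$,

$$b_1^\top S_db_1=1+o_p(1),\qquad b_2^\top S_db_2\le\lambda_2m/\sigma_m^2=o_p(1),\qquad\bar\varepsilon^\top S_d\bar\varepsilon\le\bar\varepsilon^\top S_m\bar\varepsilon=o_p(1).$$

The last bound holds because the conditional mean given $X$ is $\mathrm{tr}(S_m)/T\le m/\sigma_m^2$. By the Cauchy–Schwarz inequality,

$$p_d:=B^\top\widehat w_d=B^\top S_d\{B(\mu+\bar f)+\bar\varepsilon\}=(\mu_1,0)^\top+o_p(1)$$

uniformly in $d$. Thus $s^2(\widehat w_d)\le(p_d^\top\mu)^2/\|p_d\|^2=\mu_1^2+o_p(1)$, again uniformly in $d$. ∎

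## Appendix B – Proof of Proposition 1

For any $w$, direct minimization gives $\ell(w)=\min_{t\ge0}\|tw-\Sigma^{-1}E\|_\Sigma^2$. Since $B^\top\Sigma^{-1}B\preceq I$,

$$\|w-\Sigma^{-1}B\mu\|_\Sigma^2\le\|B^\top w-\mu\|^2+w^\top\Sigma_\varepsilon w .$$

Together with $\alpha^\top\Sigma^{-1}\alpha\le\kappa\|\alpha\|^2$, this yields

$$\ell(w)\le2\kappa\left\{\|\alpha\|^2+\|B^\top w-\mu\|^2+\|w\|^2\right\}.\tag{5}$$

Let $\delta=\|W_1^\top W_2\|$, and let $\Pi$ project onto the span of $u_1,\ldots,u_d$. We have

$$X_1^\top X_2=Y_1^\top Y_2+W_1^\top W_2,$$

and the first term has rank at most $K\le d$. Since $\Pi X_1^\top X_2$ is a best approximation of rank $d$, it follows that $\|(I-\Pi)X_1^\top X_2\|\le\delta$.

Put $H=(I-\Pi)Y_1^\top$. Then $\|HY_2\|\le2\delta$, so

$$\nu H\Lambda H^\top\preceq HY_2Y_2^\top H^\top\preceq4\delta^2I .$$

Hence $\|H\Lambda^{1/2}\|^2\le4\delta^2/\nu\le\omega/2$. For $J=\Lambda^{1/2}Y_1\Pi$, we obtain

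$$JJ^\top=\Lambda^{1/2}Y_1Y_1^\top\Lambda^{1/2}-\Lambda^{1/2}H^\top H\Lambda^{1/2}\succeq\nu\Lambda^2-\tfrac\omega2I.\tag{6}$$

Now take $z=J^\top(JJ^\top+\omega I)^{-1}\mu$ and $w=X_1z$. Because $\Pi z=z$, we have $w\in\widehat{\mathcal P}_d$ and $B^\top w=Jz$. Write $q=\mu^\top(I+\nu\Lambda^2/\omega)^{-1}\mu$. By (6),

$$\|Jz-\mu\|^2+\omega\|z\|^2=\omega\,\mu^\top(JJ^\top+\omega I)^{-1}\mu\le2q .$$

Since $\Lambda\succeq I$,

$$\|w\|^2=\|\Lambda^{-1/2}Jz\|^2+\|W_1z\|^2\le2\|Jz-\mu\|^2+2\mu^\top\Lambda^{-1}\mu+\omega\|z\|^2 .$$

Thus $\|B^\top w-\mu\|^2+\|w\|^2\le6q+2\mu^\top\Lambda^{-1}\mu$. Substituting in (5) proves the claim. ∎

## Appendix C – Proof of Theorem 2

All constants in this appendix depend only on $\kappa$. Assumption A gives $0\le\ell\le s_*^2\le C$. Since $T\le5n$, the theorem is immediate if $K>n/\phi$. We therefore assume $K\le n/\phi$.

Define

$$M=\Sigma+EE^\top,\qquad M_t=\Sigma_t+EE^\top,\qquad w^*=M^{-1}E=\frac{\Sigma^{-1}E}{1+s_*^2}.$$

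Then $\|w^*\|_M\le1$. Assumption B implies $\mathbb E(r_t\mid\mathcal F_{t-1})=E$ and $\Sigma_t\preceq\kappa\Sigma$. With Assumption C, this gives $M/\kappa\preceq M_t\preceq\kappa M$.

### C.1 – Concentration

**Lemma 1.** *There are constants $c_0\in(0,1]$, $c>0$ and $C_1\ge1$ with the following property. Let $X$ be one of the three blocks. Let $\mathcal V$ be a subspace of dimension at most $m$, where $m\ge1$, that is determined before the block begins.*

*(i) If $m\le c_0n$, then with probability at least $1-2e^{-cn}$,*

$$(2\kappa)^{-1}\|x\|_M^2\le n^{-1}\|X^\top x\|^2\le2\kappa\|x\|_M^2\qquad\text{for all }x\in\mathcal V .$$

*(ii) If $\mathcal V$ is orthogonal to the columns of $B$, then with probability at least $1-e^{-n}$,*

$$\|X^\top x\|^2\le C_1(m+n)\|x\|^2\qquad\text{for all }x\in\mathcal V .$$

*(iii) Let $Z'=n^{-1}\sum_t\{r_t(1-r_t^\top w^*)-(E-M_tw^*)\}$, the sum being over the block. Put $\xi(\mathcal V)=\sup\{x^\top Z':x\in\mathcal V,\ \|x\|_M\le1\}$. If $m\le n$ and $0\le u\le n$, then*

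$$\mathbb P\{\xi^2(\mathcal V)>C_1(m+u)/n\}\le e^{-m-u}.$$

*Proof.* We condition on the history before the block and use two standard facts.

First, martingale differences $g_1,\ldots,g_n$ with uniformly bounded conditional sub-exponential norms satisfy

$$\mathbb P\Big\{\Big|n^{-1}\sum_tg_t\Big|>y\Big\}\le2\exp\{-c'n\min(y,y^2)\}\tag{7}$$

(Wainwright, 2019, Theorem 2.19).

Second, the unit sphere of an $m$-dimensional Euclidean space has a $1/4$-net of at most $9^m$ points. The largest absolute value of a linear, quadratic or bilinear form over unit vectors is at most twice its largest absolute value over such nets (Vershynin, 2018, Sections 4.2 and 4.4).

If $\|x\|_M=1$, Assumption B bounds the conditional sub-Gaussian norms of $x^\top r_t$ and $1-r_t^\top w^*$ by a constant. Products of two such variables have bounded conditional sub-exponential norms, so (7) applies to their conditionally centered versions.

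For (i), apply (7) to $(x^\top r_t)^2-x^\top M_tx$ with $y=1/(4\kappa)$, and take a union bound over a net in the norm $\|\cdot\|_M$. For small enough $c_0$, with the stated probability,

$$\Big|n^{-1}\|X^\top x\|^2-n^{-1}\sum_tx^\top M_tx\Big|\le\frac{\|x\|_M^2}{2\kappa}\qquad\text{for all }x\in\mathcal V .$$

The bounds on $M_t$ now give (i).

For (ii), take unit vectors $x\in\mathcal V$ and $v\in\mathbb R^n$. Then $\|x\|_\Sigma^2\le\kappa$, and iterating Assumption B gives

$$\mathbb E\exp\{y\,x^\top(X-E\mathbf 1^\top)v\}\le e^{\kappa^2y^2/2}\qquad(y\in\mathbb R).$$

A union bound over $9^{m+n}$ pairs bounds this bilinear form by $C\sqrt{m+n}$ with the stated probability. The mean contributes at most $\sqrt n\,|x^\top\alpha|\le\kappa\sqrt n$.

For (iii), apply (7) to $x^\top Z'$ over a net, with $y=C'\sqrt{(m+u)/n}$ and $C'\ge1$. Since $m+u\le2n$, we have $n\min(y,y^2)\ge C'(m+u)/2$. A large enough $C'$ gives the claim. ∎

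### C.2 – Estimation error and the choice of dimension

Writing $s_+=\max\{s(w),0\}$, direct minimization gives

$$\min_{t\ge0}\|tw-w^*\|_M^2=\frac1{1+s_+^2}-\frac1{1+s_*^2}=\frac{\ell(w)}{(1+s_+^2)(1+s_*^2)}.$$

Consequently, for every $w$ and every subspace $\mathcal P$,

$$\ell(w)\le C\|w-w^*\|_M^2,\qquad\min_{w\in\mathcal P}\|w-w^*\|_M^2\le\min_{w\in\mathcal P}\ell(w).\tag{8}$$

Criterion (3) equals one at $d=0$. Hence $\widehat d\le\bar d:=\min(N,\lfloor n/\phi\rfloor)$, and $\bar d\ge K\ge1$. Take $\phi_0\ge2/c_0$, so that $\bar d+1\le c_0n$.

The spaces $\mathcal V_j=\widehat{\mathcal P}_j+\mathrm{span}(w^*)$ are nested, have dimension at most $j+1$, and are determined before the third block. For that block, put $\xi_j=\xi(\mathcal V_j)$ and

$$\Xi=\max_{0\le j\le\bar d}\left\{\xi_j^2-C_1(j+1)/n\right\}_+ .$$

Lemma 1(iii) and a union bound give $\mathbb P(\Xi>C_1u/n)\le e^{-u}$ for $0\le u\le n$. Therefore $\mathbb E\min(\Xi,1)\le C_1/n$.

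Next let

$$Z''=n^{-1}\sum_t(E-M_tw^*)=n^{-1}\sum_t(\Sigma-\Sigma_t)w^*,\qquad\zeta=\|M^{-1/2}Z''\|,$$

with sums over the third block. Assumption C gives $\mathbb E\zeta^2\le\kappa/n$. For every $x$,

$$\widehat L(w^*+x)-\widehat L(w^*)=n^{-1}\|X_3^\top x\|^2-2x^\top(Z'+Z'').\tag{9}$$

Fix $1\le d\le\bar d$. Let $w^*+h_d$ be the point of $\widehat{\mathcal P}_d$ nearest to $w^*$ in $\|\cdot\|_M$, and let $h=\widetilde w-w^*$. By (3),

$$\widehat L(\widetilde w)+\phi\widehat d/n\le\widehat L(w^*+h_d)+\phi d/n .$$

On the event of Lemma 1(i) for $\mathcal V_{\bar d}$, this and (9) give

$$\frac{\|h\|_M^2}{2\kappa}+\frac{\phi\widehat d}n\le2\kappa\|h_d\|_M^2+\frac{\phi d}n+2(\xi_{\widehat d}+\zeta)\|h\|_M+2(\xi_d+\zeta)\|h_d\|_M .$$

Apply $2(\xi+\zeta)y\le y^2/(4\kappa)+8\kappa(\xi^2+\zeta^2)$ to the last two terms. We obtain

$$\frac{\|h\|_M^2}{4\kappa}+\frac{\phi\widehat d}n\le3\kappa\|h_d\|_M^2+\frac{\phi d}n+\frac{8\kappa C_1(\widehat d+d+2)}n+16\kappa(\Xi+\zeta^2).$$

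If also $\phi_0\ge8\kappa C_1$, the terms in $\widehat d$ can be dropped.

We now use (8) and take expectations. Because $\ell$ is bounded, $\Xi$ may be replaced by $\min(\Xi,1)$, and the exceptional event contributes at most $Ce^{-cn}\le C'/n$. Thus

$$\mathbb E\,\ell(\widetilde w)\le C\Big\{\mathbb E\min_{w\in\widehat{\mathcal P}_d}\ell(w)+\frac{\phi d}n\Big\},\qquad1\le d\le\bar d.\tag{10}$$

### C.3 – Systematic error

If $N\le n/\phi$, take $d=N$ in (10) to get

$$\mathbb E\,\ell(\widetilde w)\le C\phi N/T.\tag{11}$$

If $N>n/\phi$, then (11) holds because $\ell$ is bounded.

Now take $d=K$. Lemma 1(i), applied to the column space of $B$ in the first two blocks, gives

$$Y_jY_j^\top\succeq\frac n{2\kappa}Q^\top MQ\succeq\frac n{2\kappa}\Lambda,\qquad j=1,2 .$$

Lemma 1(ii), applied to its orthogonal complement in the first block, gives $\|W_1\|^2\le C_1(N+n)$. The column space of $W_1$ has dimension at most $n$ and is determined before the second block. Applying Lemma 1(ii) to it gives

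$$\|W_1^\top W_2\|^2=\|X_2^\top W_1\|^2\le2C_1n\|W_1\|^2 .$$

Outside an event of probability at most $Ce^{-cn}$, Proposition 1 therefore applies with $\nu=n/(2\kappa)$ and $\omega=C(N+n)$. Since $\lambda_k\ge1$,

$$\frac1{1+\nu\lambda_k^2/\omega}\le C\min\left\{1,\frac{N+T}{T\lambda_k^2}\right\}\le C\left\{\frac1{\lambda_k}+\frac2{1+T\lambda_k^2/N}\right\}.$$

Inserting these bounds in (10) yields

$$\mathbb E\,\ell(\widetilde w)\le C\phi\left\{\frac KT+\|\alpha\|^2+\sum_k\frac{\mu_k^2}{\lambda_k}+\sum_k\frac{\mu_k^2}{1+T\lambda_k^2/N}\right\}.$$

Together with (11), this proves the theorem. ∎

## Appendix D – Proofs of Theorem 3 and Corollary 4

Let $R^*$ denote the minimax risk in Theorem 3, and put

$$D_1=\sum_k\frac{(\mu_k^0)^2}{\lambda_k},\qquad D_2=\sum_k\frac{(\mu_k^0)^2}{1+T\lambda_k^2/N}.$$

### D.1 – Two information bounds

The first bound is a standard use of the Donsker–Varadhan inequality; compare Russo and Zou (2016).

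**Lemma 2.** *Let $v$ be uniform on the unit sphere of an $m$-dimensional subspace, and let the data have law $P_v$ given $v$. Suppose that $\mathrm{KL}(P_v\|P_0)\le\iota$ for all $v$ and some law $P_0$. Then every statistic $\widehat v$ with $\|\widehat v\|\le1$ satisfies*

$$\mathbb E(\widehat v^\top v)^2\le(4\iota+2\log2)/m .$$

*Proof.* For fixed $\|x\|\le1$, we have $\mathbb E(x^\top v)^{2j}\le(2j-1)!!/m^j$. Summing the exponential series gives $\mathbb E\exp\{m(x^\top v)^2/4\}\le\sqrt2$. Now apply

$$\mathbb E_Pg\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^g$$

with $g=m(\widehat v^\top v)^2/4$. Here $P$ is the joint law of $v$ and the data, and $P'$ is the product of the law of $v$ and $P_0$. ∎

**Lemma 3.** *Fix $\Sigma$, a vector $e$, and an $m$-dimensional subspace $\mathcal S$ orthogonal to $e$. Suppose that for every unit $v\in\mathcal S$, the class contains a market with covariance $\Sigma$ and $\Sigma^{-1/2}E=e+\rho v$. Suppose that $\rho^2\le m/(16T)$ and, if $m=1$, that $\rho^2\le\|e\|^2$. Then $R^*\ge\rho^2/6$.*

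*Proof.* Here $s_*^2=\|e\|^2+\rho^2$. Any rule has Sharpe ratio $x^\top(e+\rho v)$ for a statistic $x$ with $\|x\|\le1$.

Suppose that $m\ge2$. Let $\widehat v$ be the normalized projection of $x$ on $\mathcal S$, or zero if that projection vanishes. By the Cauchy–Schwarz inequality, $s^2\le\|e\|^2+\rho^2(\widehat v^\top v)^2$. Apply Lemma 2 with $P_0$ the law at $\rho=0$ and $\iota=T\rho^2/2$. The average of $s_*^2-s^2$ is at least $\rho^2(1-1/8-\log2)\ge\rho^2/6$.

Suppose that $m=1$. For every $x$, the values of $s_*^2-s^2$ at $v$ and $-v$ sum to at least $2\rho^2$. The two laws have Kullback–Leibler divergence $2T\rho^2\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. The average risk is therefore at least $3\rho^2/4$. ∎

### D.2 – Markets with a known covariance

Fix an $N\times K$ matrix $Q$ with orthonormal columns, and let $\mathcal S_0$ be the orthogonal complement of its column space. Its dimension is $N-K\ge N/2\ge2$. In this subsection $\Sigma=Q\Lambda Q^\top+I$.

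*Premia.* Take $B=Q\Lambda^{1/2}$, $\Sigma_\varepsilon=I$ and $\alpha=0$. Then $\Sigma^{-1/2}E=QF\mu$, where $F=\Lambda^{1/2}(I+\Lambda)^{-1/2}\succeq I/\sqrt2$. Let $e=QF\mu^0$, and let $\mathcal S$ be its orthogonal complement within the column space of $Q$. Put

$$\rho^2=\frac{K-1}{16\kappa^2T},\qquad\mu=\mu^0+\rho F^{-1}Q^\top v .$$

Then $\|\mu-\mu^0\|^2\le2\rho^2\le K/T$ and $\rho^2\le\|e\|^2$. Lemma 3 gives

$$R^*\ge cK/T.\tag{12}$$

From here on, $\mu=\mu^0$.

*Pricing errors.* Keep $B$ and $\Sigma_\varepsilon$, and take $\alpha=\rho v$ with $v\in\mathcal S_0$ and $\rho^2=\min\{a^2,N/(32T)\}$. Lemma 3 gives

$$R^*\ge c\min\{a^2,N/T\}.\tag{13}$$

*The loading space.* Take $\alpha=0$ and

$$\rho^2=\min\{D_1/9,\ N/(32T)\},\qquad b=\rho\Lambda^{-1}\mu/D_1 .$$

Then $b^\top\mu=\rho$ and $\|b\|^2\le b^\top\Lambda b\le1/9$. For a unit vector $v\in\mathcal S_0$, define

$$\Gamma=(\Lambda-bb^\top)^{1/2},\qquad B_v=Q\Gamma+vb^\top,\qquad\Sigma_\varepsilon=\Sigma-B_vB_v^\top .$$

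We have $B_v^\top B_v=\Lambda$, and

$$I-\Sigma_\varepsilon=\left(\|b\|^2vv^\top-Qbb^\top Q^\top\right)+\left(Q\Gamma bv^\top+vb^\top\Gamma Q^\top\right).$$

The two brackets have norms $\|b\|^2\le1/9$ and $\|\Gamma b\|\le1/3$, so this market belongs to the class. Its mean satisfies $\Sigma^{-1/2}E=Q(I+\Lambda)^{-1/2}\Gamma\mu+\rho v$. Lemma 3 gives

$$R^*\ge c\min\{D_1,N/T\}.\tag{14}$$

### D.3 – Markets with weak factors

Take $\Sigma_\varepsilon=I$ and $\alpha=0$. Put $C_2=4(2+\kappa^2)$, $\tau=C_2T/N$, and

$$x=(I+\tau\Lambda^2)^{-1}\mu,\qquad u=\Lambda^{1/2}x/\|\Lambda^{1/2}x\| .$$

For $v$ uniform on the unit sphere of $\mathcal S_0$, now let

$$B_v=\{Q(I-uu^\top)+vu^\top\}\Lambda^{1/2}.$$

Then $B_v^\top B_v=\Lambda$ and $B_vx=\|\Lambda^{1/2}x\|\,v$.

Let $P_v$ be the law of the returns $r_t=B_v(\mu+f_t)+\varepsilon_t$, and let $P_0$ be the law obtained by setting $v=0$. Revealing the factors can only increase the divergence, so

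$$\mathrm{KL}(P_v\|P_0)\le\frac T2\,\mathbb E\{u^\top\Lambda^{1/2}(\mu+f_t)\}^2\le\frac T2(1+\kappa^2)\,u^\top\Lambda u .$$

Rescale any rule $\widehat w$ to have unit length unless it is zero, and let $p=B_v^\top\widehat w$. Lemma 2 and $\Lambda\succeq I$ give

$$\mathbb E(x^\top p)^2\le\frac4N\left\{T(1+\kappa^2)\,x^\top\Lambda^2x+x^\top\Lambda x\right\}\le\tau\,x^\top\Lambda^2x .$$

Since $s^2(\widehat w)=(p^\top\mu)^2/(1+\|p\|^2)$,

$$\|\mu\|^2-s^2(\widehat w)=\mu^\top(I+pp^\top)^{-1}\mu\ge2x^\top\mu-\|x\|^2-(x^\top p)^2 .$$

The expectation of the right side is at least $\mu^\top(I+\tau\Lambda^2)^{-1}\mu\ge D_2/C_2$. Also $\|\mu\|^2-s_*^2=\mu^\top(I+\Lambda)^{-1}\mu\le D_1$. Hence

$$R^*\ge D_2/C_2-D_1.\tag{15}$$

### D.4 – Combining the bounds

If $D_1>N/T$, then (14) gives $N/T\le CR^*$. If $D_1\le N/T$, then (14) and (15) give $D_1+D_2\le CR^*$. In either case, using (13),

$$\min\{N/T,\ a^2+D_1+D_2\}\le CR^* .$$

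With (12), this proves Theorem 3. ∎

For Corollary 4, Theorems 2 and 3 reduce the claim to showing that (4) is equivalent to $R(\Lambda,\mu^0,a)\to0$. Since $D_2\le\kappa^2N/T$, the left side of (4) is at most $CR(\Lambda,\mu^0,a)$. Conversely, the Cauchy–Schwarz inequality gives

$$D_1^2\le\kappa^2\sum_k(\mu_k^0)^2/\lambda_k^2\le\kappa^2(1+T/N)D_2 .$$

Thus $D_2\to0$ forces $\min\{D_1,N/T\}\to0$, and (4) implies $R(\Lambda,\mu^0,a)\to0$. ∎

## Appendix E – Proof of Theorem 5

By Assumption D, the time averages of $f_tf_t^\top-I$, $f_t\varepsilon_t^\top$ and $\varepsilon_t\varepsilon_t^\top-\Sigma_\varepsilon$ have Frobenius norms $O_p(T^{-1/2})$, $O_p(\sqrt{N/T})$ and $O_p(N/\sqrt T)$, respectively. Likewise $\|\widehat E-E\|=O_p(\sqrt{N/T})$. Since $\|B\|=O(\sqrt N)$, it follows that $\|\widehat\Sigma-\Sigma\|=O_p(N/\sqrt T)$.

Put $\delta=T^{-1/2}+N^{-1/2}$ and $\Delta=\widehat\Sigma-BB^\top$. Then

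$$\|\Delta\|=O_p(N\delta),\qquad\|\widehat E-B\mu\|=O_p(\sqrt N\delta).$$

Weyl's inequality gives $\widehat\theta_K^{-1}=O_p(1/N)$ and $\widehat\theta_{K+1}\le\|\Delta\|$. In particular, $\|\widehat w_K\|=O_p(N^{-1/2})$.

Let $P$ project onto the span of $\widehat\eta_1,\ldots,\widehat\eta_K$. Then $\|(I-P)BB^\top\|\le2\|\Delta\|$. Writing $B\mu=BB^\top(B\Lambda^{-1}\mu)$, we get $\|(I-P)B\mu\|=O_p(\sqrt N\delta)$.

Let $p=B^\top\widehat w_K$. Because $\widehat\Sigma\widehat w_K=P\widehat E$,

$$B(p-\mu)=P(\widehat E-B\mu)-(I-P)B\mu-\Delta\widehat w_K .$$

Each term on the right has norm $O_p(\sqrt N\delta)$, so $\|p-\mu\|=O_p(\delta)$.

The squared distance from $\mu$ to the line through $p$ satisfies

$$0\le\|\mu\|^2-(p^\top\mu)^2/\|p\|^2\le\|p-\mu\|^2=O_p(\delta^2).$$

As $\|\mu\|$ is bounded away from zero,

$$s^2(\widehat w_K)=\frac{(p^\top\mu+\alpha^\top\widehat w_K)^2}{\|p\|^2+\widehat w_K^\top\Sigma_\varepsilon\widehat w_K}=\|\mu\|^2+O_p\left(\delta^2+\frac{\|\alpha\|}{\sqrt N}\right).\tag{16}$$

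Finally, let $G=(I+B^\top\Sigma_\varepsilon^{-1}B)^{-1}$, so that $\|G\|=O(1/N)$. The Woodbury identity gives $\Sigma^{-1}B=\Sigma_\varepsilon^{-1}BG$ and $B^\top\Sigma^{-1}B=I-G$. Hence

$$s_*^2=\|\mu\|^2+\alpha^\top\Sigma^{-1}\alpha+O\left(\frac1N+\frac{\|\alpha\|}{\sqrt N}\right).$$

Subtracting (16) proves the theorem. ∎
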